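# THE CONVEX HULL OF THE ATTAINABLE STATES IN BILINEAR ELLIPTIC CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear elliptic equation with data of arbitrary sign is controlled through a box-constrained Robin coefficient. We determine the closed convex hull of the attainable states. It is given by two pointwise inequalities involving an auxiliary boundary value problem, which has one extra scalar variable and is solved by a contraction. Whenever the attainable set is not convex, the hull is strictly smaller than the McCormick relaxation with the best pointwise bounds. It yields a lower bound for the tracking problem without Tikhonov term, with a gap bounded independently of the target. Maximizing the tracking functional is equivalent to an unconstrained concave problem. For the M-matrix version of the problem with a bounded ratio of the control bounds, the maximum can be approximated in polynomial time, whereas approximating the minimum is NP-hard.

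**AMS subject classifications.** 49J20, 49K20, 90C26, 35J25

**Key words.** bilinear control, attainable set, convex hull, McCormick relaxation, global optimality

## 1. Introduction.

We are concerned with the problem

$$(\mathrm P)\qquad \min_{u\in\mathbb K}J(u)=\frac12\|y_u-y_d\|^2_{L^2(\Omega)},\qquad \mathbb K=\{u\in L^\infty(\Gamma):\alpha\le u\le\beta\},$$

where $0<\alpha<\beta$, $y_d\in L^2(\Omega)$, and $y_u$ solves

$$\begin{cases}Ay+a_0y=f&\text{in }\Omega,\\ \partial_{\nu_A}y+uy=g&\text{on }\Gamma.\end{cases}\tag{1.1}$$

Casas and Wachsmuth [4] studied this problem, also for semilinear equations, and gave a second-order condition for local quadratic growth in the state; see also [5]. Such conditions are called for because $J$ is not convex. However, (P) has no Tikhonov term, so it is the projection of $y_d$ onto the set

$$\mathcal R=\{y_u:u\in\mathbb K\}.$$

All of its nonconvexity lies in this set. We ask: *what is the closed convex hull $\mathcal H$ of $\mathcal R$?*

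Put $\lambda=\beta-\alpha$ and $q_y=\partial_{\nu_A}y+\beta y-g$. A solution $y$ of the equation in $\Omega$ with bounded $q_y$ is attainable exactly when $\lambda(y-y^+)\le q_y\le\lambda y^+$ on $\Gamma$. To describe $\mathcal H$, let $Y=Y(s,x)$, $0\le s\le1$, solve

$$\begin{cases}AY+a_0Y=sf&\text{in }\Omega,\\ \partial_{\nu_A}Y+\beta Y=sg+\min\Big\{\lambda\max\limits_{t\le s}Y(t),\ \ q_y-\lambda y+\lambda\max\limits_{t\ge s}Y(t)\Big\}&\text{on }\Gamma,\end{cases}\tag{1.2}$$

and set $P_y=\max_sY(s)$. Our main result, Theorem 4.4, says that $P_y$ is concave in $y$ and that

$$y\in\mathcal H\iff\lambda(y-P_y)\le q_y\le\lambda P_y\quad\text{on }\Gamma .$$

In that case the derivatives $\partial_sY$ form an ordered family of bang-bang states with mean $y$. No sign condition on $f$ or $g$ is needed.

The closest results for bilinear PDE constraints are the McCormick relaxations [15] of Leyffer and Manns [13], developed further in [11, 18]. They are outer approximations built from pointwise bounds on the state. We show that the best such relaxation is the first member of a sequence of convex sets converging geometrically to $\mathcal H$, and that it equals $\mathcal H$ only if $\mathcal R$ is convex. Those works also treat costs that depend on the control, which we do not. Nonlinear terms in $y$ are not covered either.

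In finite dimensions, the elimination of $u$ and the convexity for a fixed sign pattern go back to Oettli and Prager [17]; they are used for design problems in [2]. Rohn [19] described the convex hull for an interval system with $N$ unknowns by $2^N$ points. For general interval matrices, even maximizing one coordinate is NP-hard [20]. The maximum principle is what removes this obstacle here. Averages over ordered families are modeled on the Lovász extension [14, 3], which Han, Gómez, and Pang [10] used for quadratic problems with Stieltjes matrices, indicator variables, and data of arbitrary sign. The unknown $Y$ is an integrated rearrangement, as in Steiner symmetrization [1]. To our knowledge, problem (1.2) and the resulting description of the hull are new, also for matrices.

Section 2 contains the assumptions and some preliminary results. Section 3 decides when $\mathcal R$ is convex. The hull is determined in section 4 and compared with the McCormick relaxation in section 5. Section 6 draws the consequences for minimizing and maximizing $J$. Distributed controls and matrix problems are treated in section 7.

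## 2. Assumptions and preliminary results.

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain with boundary $\Gamma$. The operator $Ay=-\sum_{i,j}\partial_{x_j}[a_{ij}\partial_{x_i}y]$ is uniformly elliptic with bounded coefficients, not necessarily symmetric. We assume $0\le a_0\in L^\infty(\Omega)$, $f\in L^{\bar p}(\Omega)$, and $g\in L^{\bar q}(\Gamma)$, with $n/2<\bar p<\infty$ and $n-1<\bar q<\infty$. Then (1.1) has a unique solution in $H^1(\Omega)\cap C^{0,\mu}(\bar\Omega)$ for some $\mu>0$, and it depends boundedly on $(f,g)$; see [4, Theorem 2.1] and [16].

We write $t^\pm=\max\{\pm t,0\}$ and denote by $y_\beta$ the state for $u\equiv\beta$. We also set

$$\theta=\frac\lambda\beta<1,\qquad K=\frac{\|y_\beta\|_\infty}{1-\theta}.$$

For $q\in L^{\bar q}(\Gamma)$, let $z=Sq$ solve $Az+a_0z=0$ in $\Omega$ and $\partial_{\nu_A}z+\beta z=q$ on $\Gamma$.

LEMMA 2.1.
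1. *The operator $S:L^{\bar q}(\Gamma)\to C(\bar\Omega)$ is compact, injective, and order preserving. Moreover, $\|Sq\|_\infty\le\|q\|_\infty/\beta$.*
2. *If $q\ge0$ and $q\ne0$, then $Sq>0$ on $\bar\Omega$.*

*Proof.* Compactness follows from the Hölder estimate, and injectivity from the weak formulation. The weak maximum principle gives monotonicity. It also gives $1-\beta S1\ge0$, since this function has source $a_0\ge0$ and zero Robin data. This proves 1.

For 2, put $z=Sq$ and take a smooth vector field $\xi$ with $\xi\cdot\nu\ge\beta$ a.e. on $\Gamma$. For $0\le v\in H^1(\Omega)$ we have $\beta\int_\Gamma zv\le\int_\Omega\operatorname{div}(zv\xi)$. Hence $z$ is a nonnegative supersolution of a conormal problem with bounded lower-order coefficients. After flattening the boundary and reflecting evenly, the weak Harnack inequality [8, Theorem 8.18] shows that $\{z=0\}$ is open in $\bar\Omega$. It is also closed and $z\not\equiv0$, so it is empty. ∎

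We will often use the following comparison principle, which follows by iteration. If $T$ is an order preserving contraction with fixed point $y$, then $z\le Tz$ implies $z\le y$, and $z\ge Tz$ implies $z\ge y$.

Let $\mathcal V=y_\beta+SL^\infty(\Gamma)$. Each $y\in\mathcal V$ is written uniquely as $y=y_\beta+Sq_y$, and $y\mapsto q_y$ is affine. For a measurable set $B\subset\Gamma$, let $y^B$ be the fixed point of the order preserving $\theta$-contraction

$$y\mapsto y_\beta+\lambda S\big(\chi_By^+-\chi_{\Gamma\setminus B}\,y^-\big)\tag{2.1}$$

of $C(\bar\Omega)$. These functions correspond to the points of Rohn [19]. We put $y_{\max}=y^\Gamma$ and $y_{\min}=y^\emptyset$.

LEMMA 2.2. *The set $\mathcal R$ is compact in $C(\bar\Omega)$, and*

$$\mathcal R=\{y\in\mathcal V:\ -\lambda y^-\le q_y\le\lambda y^+\ \text{a.e. on }\Gamma\}.\tag{2.2}$$

*Every $y^B$ is the state of a bang-bang control. Every $y\in\mathcal R$ satisfies $|y|\le K$ and $y_{\min}\le y\le y_{\max}$. If $y$ agrees with $y_{\min}$ or $y_{\max}$ at one point, it does so everywhere.*

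*Proof.* Equation (1.1) means $q_y=(\beta-u)y$. This gives (2.2) and $\|y\|_\infty\le\|y_\beta\|_\infty+\theta\|y\|_\infty$. Compactness follows from (2.2) and the compactness of $S$.

The state $y^B$ is attained with $u=\alpha$ on $(B\cap\{y^B>0\})\cup(\{y^B<0\}\setminus B)$ and $u=\beta$ elsewhere. For $y\in\mathcal R$, comparison gives $y_{\min}\le y\le y_{\max}$. Then $q_{y_{\min}}\le q_y\le q_{y_{\max}}$, and Lemma 2.1(2) gives the last claim. ∎

It follows that $\mathcal H$ is compact in $C(\bar\Omega)$ and contained in $\mathcal V$. It is the same set whether the closure is taken in $C(\bar\Omega)$ or in $L^2(\Omega)$.

## 3. Convexity of the attainable set.

The control can reverse the sign of the state exactly on the relatively open set

$$\Gamma_0=\{x\in\Gamma:\ y_{\min}(x)<0<y_{\max}(x)\}.$$

THEOREM 3.1. *The following statements are equivalent:*
1. *$\Gamma_0=\emptyset$;*
2. *$\mathcal R$ is convex;*
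3. *for every $y_d\in L^2(\Omega)$, all global solutions of* (P) *have the same state.*

*If $\Gamma$ is connected, they hold if and only if $y_\beta$ does not take both signs on $\Gamma$.*

*Proof.* If $\Gamma_0=\emptyset$, then $t^+$ and $t^-$ are affine on $[y_{\min}(x),y_{\max}(x)]$ for every $x\in\Gamma$. So (2.2) gives 2.

Conversely, let $x_0\in\Gamma_0$ and let $B$ be a small neighborhood of $x_0$ in $\Gamma$. The map (2.1) moves $y_{\min}$ by $\lambda S(\chi_B|y_{\min}|)$, so $\|y^B-y_{\min}\|_\infty\le C|B|^{1/\bar q}$. Hence $y^B<0<y_{\max}$ on $B$ if $B$ is small. For $y=(y_{\max}+y^B)/2$ we get $q_y=\lambda y_{\max}/2>\lambda y^+$ on $B$. Thus $y\notin\mathcal R$.

Clearly 2 implies 3. For the converse we argue as in [6]: a weakly closed subset of a Hilbert space in which every point has a unique nearest point is convex [12, Corollary 4.2].

If $y_\beta\ge0$ on $\Gamma$, then $y_{\min}=y_\beta$. If $y_\beta\le0$ on $\Gamma$, then $y_{\max}=y_\beta$. In both cases $\Gamma_0=\emptyset$. If $y_\beta$ takes both signs on a connected $\Gamma$, it has a zero $x_0\in\Gamma$. Lemma 2.1(2) then gives $y_{\max}(x_0)=\lambda(Sy_{\max}^+)(x_0)>0$, and likewise $y_{\min}(x_0)<0$. ∎

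In the convex case, second-order conditions can usually be dispensed with. For $\bar u\in\mathbb K$ with state $\bar y$, let $\bar\varphi$ solve $A^*\bar\varphi+a_0\bar\varphi=\bar y-y_d$ in $\Omega$ and $\partial_{\nu_{A^*}}\bar\varphi+\bar u\bar\varphi=0$ on $\Gamma$. The first-order condition [4, Theorem 3.2] says that $\bar y\bar\varphi(u-\bar u)\le0$ a.e. for all $u\in\mathbb K$.

COROLLARY 3.2. *Let $\Gamma_0=\emptyset$. If $\bar u$ satisfies the first-order condition and $\bar y\ne0$ a.e. on $\Gamma$, then*

$$J(u)\ge J(\bar u)+\frac12\|y_u-\bar y\|_{L^2(\Omega)}^2\qquad\forall u\in\mathbb K.\tag{3.1}$$

*Proof.* The difference of the two sides is

$$\int_\Omega(\bar y-y_d)(y_u-\bar y)=-\int_\Gamma y_u\bar\varphi\,(u-\bar u).$$

It is nonnegative because $y_u/\bar y\ge0$ a.e. on $\Gamma$. ∎

## 4. The convex hull.

Problem (1.2) is motivated as follows. Think of $y$ as the mean of a random attainable state, and of $Y(s,x)$ as the largest contribution to $y(x)$ from an event of probability $s$. The first argument of the minimum bounds the flux $q$ on that event. The second bounds it through the complementary event.

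For $Y\in C([0,1]\times\bar\Omega)$ and $y\in\mathcal V$ we define

$$Y^\le(s,x)=\max_{0\le t\le s}Y(t,x),\qquad Y^\ge(s,x)=\max_{s\le t\le1}Y(t,x),$$

$$Q_yY=\min\{\lambda Y^\le,\ q_y-\lambda y+\lambda Y^\ge\},\qquad (T_yY)(s)=s\,y_\beta+S\big[(Q_yY)(s)\big].$$

Then (1.2) reads $Y=T_yY$.

LEMMA 4.1. *The map $T_y$ is an order preserving $\theta$-contraction of $C([0,1]\times\bar\Omega)$. Its fixed point $Y_y$ has the following properties:*
1. *$Y_y$ is $K$-Lipschitz in $s$;*
2. *$\|Y_y-Y_{y'}\|_\infty\le C\|q_y-q_{y'}\|_{L^{\bar q}(\Gamma)}$;*
3. *for every $x\in\bar\Omega$, the function $(y,s)\mapsto Y_y(s,x)$ is jointly concave on $\mathcal V\times[0,1]$.*

*Proof.* The maps $Y\mapsto Y^\le$ and $Y\mapsto Y^\ge$ are order preserving and nonexpansive. So the first claim follows from Lemma 2.1(1). These maps do not increase the Lipschitz constant in $s$, and $\|y_\beta\|_\infty+\theta K=K$. This gives 1. Property 2 follows from

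$$|T_yY-T_{y'}Y|\le S\,|q_y-q_{y'}-\lambda(y-y')|.$$

For 3, let $(Z_y)_{y\in\mathcal V}$ be a family that is jointly concave in $(y,s)$ at every $x$. Then so are $Z_y^\le$ and $Z_y^\ge$, because they arise by maximizing a concave function over one variable under linear constraints. Since $q_y-\lambda y$ is affine in $y$, each concavity inequality for $Q_yZ_y$ holds a.e. on $\Gamma$. Applying $S$, we find that $T_yZ_y$ is jointly concave. Now iterate from $Z_y=0$. ∎

We put $P_y=\max_sY_y(s)$, which is concave in $y$ by property 3. The right derivatives

$$\eta_s=\partial_s^+Y_y(s),\qquad0<s<1,$$

are nonincreasing and right continuous in $s$. We call $(\eta_s)$ the *chain* of $y$.

LEMMA 4.2. *Let $y\in\mathcal V$. There are sets $B_s\subset\Gamma$, decreasing in $s$, such that $\eta_s=y^{B_s}$. In particular, $\eta_s\in\mathcal R$. Moreover, $q_{\eta_s}$ is nonincreasing in $s$, and*

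$$Y_y(1)-Y_y(0)=\int_0^1\eta_s\,ds\in\mathcal H.\tag{4.1}$$

*Proof.* Write $Y=Y_y$ and fix a representative of $q_y$. Concavity in $s$ gives

$$\partial_s^+Y^\le=\eta_s^+,\qquad\partial_s^+Y^\ge=-\eta_s^-.$$

Define

$$B_s=\{x\in\Gamma:\ \lambda Y^\le(s,x)<q_y(x)-\lambda y(x)+\lambda Y^\ge(s,x)\}.$$

Since $Y^\le-Y^\ge$ is nondecreasing in $s$, these sets decrease. For $x\in B_s$, the minimum in $Q_yY$ equals its first argument on a right neighborhood of $s$. For $x\notin B_s$, it equals its second argument on $[s,1]$. Therefore

$$\partial_s^+Q_yY=\lambda\big(\chi_{B_s}\eta_s^+-\chi_{\Gamma\setminus B_s}\eta_s^-\big).$$

The difference quotients are bounded by $\lambda K$, so they converge in $L^{\bar q}(\Gamma)$. Differentiating $Y=T_yY$ now shows that $\eta_s$ is the fixed point of (2.1) for $B=B_s$, and that $q_{\eta_s}=\partial_s^+Q_yY$. The latter is nonincreasing because $Q_yY$ is concave in $s$.

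The identity in (4.1) holds pointwise. By monotonicity, the Riemann sums of the integral converge uniformly on $\bar\Omega$. So the integral belongs to $\mathcal H$. ∎

LEMMA 4.3. *For $y\in\mathcal V$ set*

$$D_0=Y_y(0),\quad e_0=q_y-\lambda(y-P_y),\qquad D_1=Y_y(1)-y,\quad e_1=\lambda P_y-q_y.$$

*Then, for $i=0,1$,*

$$-\frac1\alpha\|e_i^-\|_{L^\infty(\Gamma)}\le D_i\le0,$$

*and $D_i=0$ if and only if $e_i\ge0$ a.e. on $\Gamma$.*

*Proof.* Evaluating $Y_y=T_yY_y$ at $s=0$ and $s=1$ gives

$$D_i=S\min\{\lambda D_i,e_i\}.$$

Hence $D_i\le\lambda SD_i$, and $D_i\le0$ by comparison. It follows that $\min\{\lambda D_i,e_i\}\ge\lambda D_i-e_i^-$, and so $\beta\|D_i\|_\infty\le\lambda\|D_i\|_\infty+\|e_i^-\|_\infty$. This is the lower bound. If $D_i=0$, the injectivity of $S$ gives $\min\{0,e_i\}=0$. ∎

THEOREM 4.4. *For $y\in\mathcal V$ with chain $(\eta_s)$, the following statements are equivalent:*
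1. *$y\in\mathcal H$;*
2. *$\lambda(y-P_y)\le q_y\le\lambda P_y$ a.e. on $\Gamma$;*
3. *$Y_y(0)=0$ and $Y_y(1)=y$;*
4. *$y=\int_0^1\eta_s\,ds$.*

*Proof.* Lemma 4.3 shows that 2 and 3 are equivalent. Lemma 4.2 gives $3\Rightarrow4\Rightarrow1$. It remains to prove $1\Rightarrow3$.

By Lemma 4.3, statement 3 describes the set

$$\mathcal C=\{y\in\mathcal V:\ Y_y(0)\ge0,\ Y_y(1)\ge y\}.$$

This set is convex by Lemma 4.1(3). Let $y\in\mathcal R$ and $Z(s)=sy$. Then $Z^\le=sy^+$ and $Z^\ge=y+(1-s)y^-$. From (2.2) we obtain

$$Q_yZ=\min\{\lambda sy^+,\ q_y+\lambda(1-s)y^-\}\ge s\,q_y .$$

Thus $T_yZ\ge Z$, and comparison yields

$$Y_y(s)\ge sy\qquad\forall y\in\mathcal R,\ s\in[0,1].\tag{4.2}$$

Hence $\operatorname{conv}\mathcal R\subset\mathcal C$.

Finally, let $y_k\in\operatorname{conv}\mathcal R$ converge to $y\in\mathcal H$. The functions $q_{y_k}$ are uniformly bounded, so $q_{y_k}\rightharpoonup q_y$ in $L^{\bar q}(\Gamma)$. By Mazur's lemma we may assume that this convergence is strong. Lemma 4.1(2) then gives $y\in\mathcal C$. ∎

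## 5. Comparison with the McCormick relaxation.

Given pointwise bounds on the state, the McCormick relaxation replaces the graph of $(u,t)\mapsto ut$ by its convex hull over the corresponding rectangle. The best valid bounds are $y_{\min}$ and $y_{\max}$. Let $c(x,\cdot)$ be the affine interpolant of $t^+$ at the ends of $[y_{\min}(x),y_{\max}(x)]$. Eliminating $u$ leaves the conditions

$$y_{\min}\le y\le y_{\max},\qquad\lambda\big(y-c(y)\big)\le q_y\le\lambda c(y)\quad\text{on }\Gamma.\tag{5.1}$$

For $y\in\mathcal V$ we define

$$Y_y^0(s)=\min\{s\,y_{\max},\ y-(1-s)y_{\min}\},\qquad Y_y^{k+1}=T_yY_y^k,\qquad P_y^k=\max_sY_y^k(s),$$

$$\mathcal H_k=\{y\in\mathcal V:\ \lambda(y-P_y^k)\le q_y\le\lambda P_y^k\ \text{a.e. on }\Gamma\}.$$

Each step involves only linear Robin problems with the fixed coefficient $\beta$.

THEOREM 5.1. *The sets $\mathcal H_k$ are convex, and $\mathcal H_0\supset\mathcal H_1\supset\dots\supset\mathcal H$. There is a constant $C$ such that*

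$$\operatorname{dist}_{C(\bar\Omega)}(y,\mathcal H)\le C\Big(1-\frac\alpha\beta\Big)^k\qquad\forall y\in\mathcal H_k,\ k\ge0.$$

*The set $\mathcal H_0$ is the McCormick relaxation* (5.1). *It equals $\mathcal H$ if and only if $\mathcal R$ is convex.*

*Proof.* The family $Y_y^0$ is jointly concave in $(y,s)$. By the proof of Lemma 4.1, so is $Y_y^k$. Hence $\mathcal H_k$ is convex. Next,

$$(Y_y^0)^\le\le s\,y_{\max}^+,\qquad(Y_y^0)^\ge\le y+(1-s)y_{\min}^-.\tag{5.2}$$

Inserting these bounds and using the equations of $y_{\max}$ and $y_{\min}$, we get $T_yY_y^0\le Y_y^0$. So $Y_y^k$ decreases to $Y_y$, and the inclusions follow from Theorem 4.4.

For $y\in\mathcal H_0$, (5.2) gives $-\lambda y_{\min}^-\le q_y\le\lambda y_{\max}^+$, whence $y_{\min}\le y\le y_{\max}$. For such $y$, maximizing $Y_y^0$ over $s$ gives $P_y^0=c(y)$. This identifies $\mathcal H_0$ with (5.1).

Since $q_y$ is bounded on $\mathcal H_0$, we have $0\le P_y^k-P_y\le C\theta^k$ there. For $y\in\mathcal H_k$, the functions of Lemma 4.3 therefore satisfy $e_i\ge-\lambda C\theta^k$. So $y$ lies within $\lambda C\theta^k/\alpha$ of the point (4.1) of $\mathcal H$.

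If $\Gamma_0=\emptyset$, then $c(y)=y^+$ on $\Gamma$, and $\mathcal H_0=\mathcal R=\mathcal H$. Now let $\Gamma_0\ne\emptyset$. Choose $B\subset\Gamma$ such that $\Gamma_0\cap B$ and $\Gamma_0\setminus B$ both have positive measure. The functions $c(x,t)$ and $t-c(x,t)$ are $1$-Lipschitz in $t$. On $[y_{\min}(x),y_{\max}(x)]$ they take values in $[-y_{\min}^-(x),y_{\max}^+(x)]$. Hence

$$y\mapsto y_\beta+\lambda S\big(\chi_Bc(y)+\chi_{\Gamma\setminus B}(y-c(y))\big)$$

is a contraction of the order interval $[y_{\min},y_{\max}]$ into itself. Its fixed point $y$ belongs to $\mathcal H_0$.

Suppose that $y\in\mathcal H$. One of the two bounds on $q_y$ in (5.1) is active at almost every point. Theorem 4.4 and $P_y\le c(y)$ then give $P_y=c(y)$ a.e. on $\Gamma$. Also $P_y=\int_0^1\eta_s^+ds$, because $Y_y(0)=0$. So at some $x\in\Gamma_0$,

$$\int_0^1\big(c(x,\eta_s(x))-\eta_s(x)^+\big)\,ds=0.$$

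The integrand is positive unless $\eta_s(x)\in\{y_{\min}(x),y_{\max}(x)\}$. By Lemma 2.2, $\eta_s\in\{y_{\min},y_{\max}\}$ for a.e. $s$. Thus $y=\tau y_{\max}+(1-\tau)y_{\min}$ for some $\tau\in[0,1]$.

On $\Gamma_0$ this gives $q_y=\lambda y$ and $c(y)=\tau y_{\max}$. The equation for $y$ forces $\tau=1$ on $\Gamma_0\cap B$ and $\tau=0$ on $\Gamma_0\setminus B$. This is a contradiction. ∎

## 6. Consequences for the control problem.

Let $j(y)=\frac12\|y-y_d\|^2_{L^2(\Omega)}$, and let $\hat y$ be the unique minimizer of $j$ on $\mathcal H$. By Theorem 4.4, it solves the convex problem

$$(\hat{\mathrm P})\qquad\min_{y\in\mathcal V}j(y)\quad\text{subject to}\quad\lambda(y-P_y)\le q_y\le\lambda P_y.$$

THEOREM 6.1.
1. *The chain $(\hat\eta_s)$ of $\hat y$ satisfies*
$$j(\hat y)\le\min_{\mathbb K}J\le\int_0^1j(\hat\eta_s)\,ds\le j(\hat y)+\frac18\|y_{\max}-y_{\min}\|^2_{L^2(\Omega)}.$$
2. *A control $\bar u\in\mathbb K$ satisfies the global growth condition* (3.1) *if and only if $y_{\bar u}=\hat y$.*
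3. *If $\mathcal M\subset L^2(\Omega)$ is not contained in $\mathcal H$, then $\min_{\mathbb K}J-\inf_{\mathcal M}j$ is unbounded above as $y_d$ ranges over $L^2(\Omega)$. This applies to the McCormick relaxation whenever $\mathcal R$ is not convex.*

*Proof.* The states $\hat\eta_s$ are attainable and have mean $\hat y$. Hence

$$\int_0^1j(\hat\eta_s)\,ds=j(\hat y)+\frac12\int_0^1\|\hat\eta_s-\hat y\|^2_{L^2(\Omega)}ds.$$

The variance of a function with values in an interval of length $d$ is at most $d^2/4$. This proves 1.

Condition (3.1) says that $\int_\Omega(\bar y-y_d)(y-\bar y)\ge0$ for all $y\in\mathcal R$, or equivalently for all $y\in\mathcal H$. This proves 2.

For 3, take $z\in\mathcal M\setminus\mathcal H$ and $\ell\in L^2(\Omega)$ with $\int_\Omega\ell(z-y)\ge1$ for all $y\in\mathcal H$. For $y_d=t\ell$ with $t>0$, every $y\in\mathcal R$ satisfies $j(y)-j(z)\ge t-\frac12\|z\|^2_{L^2(\Omega)}$. ∎

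If $\mathcal R$ is not convex, $(\hat{\mathrm P})$ has a positive gap for some targets, for instance for $y_d\in\mathcal H\setminus\mathcal R$. Maximization of $J$, which is the worst-case problem for an uncertain Robin coefficient, admits a concave reformulation with no gap.

Let $F:\Omega\times\mathbb R\to\mathbb R$ be a Carathéodory function with $F(\cdot,0)\in L^1(\Omega)$. Assume that $F(x,\cdot)$ is convex, and Lipschitz on $[-K,K]$ with constant $M(x)$, where $M\in L^1(\Omega)$. This includes the tracking functional and all linear functionals with $L^1$ density. We define

$$\mathcal F(y)=\int_\Omega F(x,y)\,dx,\qquad\Phi(y)=\int_0^1\mathcal F(\eta_s)\,ds-\int_\Omega M\big(y-Y_y(0)-Y_y(1)\big)\,dx,$$

where $(\eta_s)$ is the chain of $y\in\mathcal V$.

THEOREM 6.2. *The functional $\Phi$ is concave on $\mathcal V$, and*

$$\max_{u\in\mathbb K}\mathcal F(y_u)=\max_{y\in\mathcal V}\Phi(y).$$

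*If $y$ maximizes $\Phi$, then every member of its chain is a bang-bang state that maximizes $\mathcal F$ globally on $\mathcal R$.*

*Proof.* For $c\in\mathbb R$ put $\Psi_y(c,x)=\max_s\big(Y_y(s,x)-cs\big)$. This is concave in $y$ by Lemma 4.1(3). Since $\eta_s$ is nonincreasing in $s$,

$$\Psi_y(c,x)-Y_y(0,x)=\int_0^1(\eta_s(x)-c)^+ds.$$

Fix $x$. Let $p_-$ and $p_+$ be the inner one-sided derivatives of $F(x,\cdot)$ at $-K$ and $K$. Let $\mu_x\ge0$ be its second derivative on $(-K,K)$, a measure of mass $p_+-p_-$. For $|t|\le K$,

$$F(x,t)=F(x,-K)+p_-(t+K)+\int(t-c)^+d\mu_x(c).$$

Together with (4.1), this gives

$$\int_0^1F(x,\eta_s)\,ds=F(x,-K)+p_-K+p_-Y_y(1)-p_+Y_y(0)+\int\Psi_y(c,x)\,d\mu_x(c).\tag{6.1}$$

As $|p_\pm|\le M(x)$, the terms $Y_y(0)$ and $Y_y(1)$ have nonnegative coefficients in the integrand of $\Phi$. Hence $\Phi$ is concave.

By Lemma 4.3, the second integral in $\Phi$ is nonnegative. With Lemma 4.2 we obtain

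$$\Phi(y)\le\int_0^1\mathcal F(\eta_s)\,ds\le\max_{\mathcal R}\mathcal F .$$

For $y\in\mathcal R$, Theorem 4.4 and Jensen's inequality give $\Phi(y)=\int_0^1\mathcal F(\eta_s)\,ds\ge\mathcal F(y)$. So the two maxima agree. At a maximizer of $\Phi$, we have $\mathcal F(\eta_s)=\max_{\mathcal R}\mathcal F$ for a.e. $s$. By right continuity this holds for every $s\in(0,1)$. ∎

COROLLARY 6.3. *Let $F(x,\cdot)$ be strictly convex for a.e. $x$. If $y_1\ne y_2$ both maximize $\mathcal F$ on $\mathcal R$, then $y_1<y_2$ on $\bar\Omega$ or $y_2<y_1$ on $\bar\Omega$.*

*Proof.* Let $(\eta_s)$ be the chain of $y=(y_1+y_2)/2$. Concavity and (4.2) give

$$\Psi_y(c,x)\ge\tfrac12(y_1(x)-c)^++\tfrac12(y_2(x)-c)^+ .$$

On the other hand, $\int_0^1\mathcal F(\eta_s)\,ds\le\frac12\mathcal F(y_1)+\frac12\mathcal F(y_2)$. The measure $\mu_x$ has full support, so (6.1) forces equality above for a.e. $x$ and all $c\in[-K,K]$.

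Thus $s\mapsto\eta_s(x)$ has the same distribution as the pair $y_1(x),y_2(x)$. By monotonicity, $|y_1-y_2|=\eta_{1/4}-\eta_{3/4}$. By Lemmas 4.2 and 2.1(2), this function has no zero in $\bar\Omega$. ∎

## 7. Extension to distributed controls and to matrix problems.

Consider first the state equation

$$Ay+a_0y+uy=f\ \text{ in }\Omega,\qquad\partial_{\nu_A}y=g\ \text{ on }\Gamma,$$

with $\alpha\le u\le\beta$ in $\Omega$. Let $z=Sq$ solve $Az+(a_0+\beta)z=q$ with $\partial_{\nu_A}z=0$. Lemma 2.1 holds for this operator on $L^{\bar p}(\Omega)$. All results of sections 2–6 follow with the same proofs, with $\Omega$ in place of $\Gamma$ as the control domain. In particular, $\mathcal R$ is convex if and only if $y_\beta$ does not take both signs in $\Omega$.

Next, let $L\in\mathbb Q^{N\times N}$ have nonpositive off-diagonal entries and nonnegative row sums. Let $\Gamma\subset\{1,\dots,N\}$ be a set of controlled indices, and let $D_u$ be the diagonal matrix with entries $u_i$ on $\Gamma$ and zero elsewhere. Assume that $L+D_\beta$ is nonsingular, and define

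$$(L+D_u)y_u=g,\qquad J(u)=\tfrac12|y_u-y_d|^2,\qquad\alpha\le u_i\le\beta,$$

with rational data. Then $S=(L+D_\beta)^{-1}$, acting on $\mathbb R^\Gamma$, satisfies Lemma 2.1(1). Theorems 4.4 and 6.2 do not use Lemma 2.1(2), so they remain valid.

THEOREM 7.1. *For the matrix problem the following statements hold.*
1. *The value $\max J$ can be computed within $\varepsilon$ in time polynomial in the input length, $\beta/\alpha$, and $\log(1/\varepsilon)$.*
2. *Computing $\min J$ within $1/5$ is NP-hard, even for $\alpha=1$ and $\beta=2$.*

*Proof.* 1. As a function of $q_y\in\mathbb R^\Gamma$, $\Phi$ is concave and attains its maximum in the cube $|q_i|\le\lambda K$. A concave function given by an evaluation oracle of arbitrary precision can be maximized approximately over a cube in oracle-polynomial time [9, Theorem 4.3.13]. We apply this on the cube $|q_i|\le\lambda K+1$. By (6.1), it suffices to compute $Y_y$ uniformly to $p$ bits, in time polynomial in $p$, $\beta/\alpha$, and the length of the data and of $q_y$.

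Let $\delta$ be a negative power of two. Starting from $0$, we repeat the following step. We apply $T_y$, round the breakpoints in $s$ to multiples of $\delta$, and pass to the piecewise affine interpolant at these nodes and at $0$ and $1$.

All iterates are concave and $K$-Lipschitz in $s$. Running maxima of such functions have no new breakpoints. The two arguments of the minimum in $Q_y$ have a monotone difference. Hence each step adds at most $N$ nodes, and it lengthens a common denominator by polynomially many bits. Each interpolation causes an error $O(K\delta)$. After $k$ steps the total error is at most

$$\theta^k\|Y_y\|_\infty+O(K\delta\beta/\alpha).$$

Since $\theta=1-\alpha/\beta$, polynomial values of $k$ and $\log(1/\delta)$ suffice.

2\. We reduce from the NP-hard maximum cut problem [7]. Given a graph with $m$ vertices, introduce controlled unknowns $p_i,z_i$ for each vertex and an uncontrolled unknown $e_{ij}$ for each edge. They are subject to

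$$u_ip_i=4,\qquad(1+u_i')z_i-p_i=-3,\qquad2e_{ij}-p_i-p_j=-6 .$$

The corresponding matrix $L$ is admissible. With $v_i=p_i-3$, the attainable states are described by

$$|v_i|\le1,\qquad z_i\in v_i\,[\tfrac13,\tfrac12],\qquad e_{ij}=\tfrac12(v_i+v_j).$$

Put $t=18+6m$, and take the targets $3-\frac5{12}t$ for $p_i$, $\frac1{12}+t$ for $z_i$, and $0$ for $e_{ij}$. Up to an explicit constant,

$$J=\sum_i\Big(\tfrac12v_i^2+\tfrac12\big(z_i-\tfrac1{12}\big)^2+t\,d_i\Big)+\tfrac18\sum_{\text{edges}}(v_i+v_j)^2,$$

where

$$d_i=\tfrac1{12}+\tfrac5{12}v_i-z_i\ge\tfrac1{12}(1-|v_i|).$$

Move $(v_i,z_i)$ to $(1,\frac12)$ if $v_i\ge0$, and to $(-1,-\frac13)$ otherwise. This changes $v_i$ by at most $12d_i$ and $z_i$ by at most $6d_i$. It removes the term $t\,d_i$ and raises the remaining terms by at most $(18+6m)d_i$.

So the minimum is attained with every pair at one of these two points. The vertex terms take the same value at both points. Therefore $\min J$ equals an explicit constant plus half the least possible number of uncut edges. ∎
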